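# Energy-efficient Precoding for Cooperative MIMO-AF Systems with One Precoder Fixed: A Short Proof, with Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**—Héliot and Tafazolli optimized the energy efficiency (EE) of a multiple-input multiple-output (MIMO) amplify-and-forward (AF) system with a direct link, one precoder at a time. This paper gives a short, self-contained proof of their source precoding theorem. For a fixed relay precoder, a positive definite effective channel matrix and positive power budgets, the energy per bit is strictly pseudo-convex in the transmit covariance, and its unique minimizer is a water-filling matrix. A single argument covers all four constraint regimes, without invoking a duality theorem or solving matrix optimality conditions. For a fixed source precoder, the same argument solves two strictly pseudo-convex problems whose values enclose the optimum over all relay precoders. Three of the published claims are false as printed: the pseudo-convexity of the single-constraint Lagrangian, the formula for the constrained optimal value, and the relay lower bound. We give counterexamples and prove a replacement for each.

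**Index Terms**—Energy efficiency, precoding, MIMO, amplify-and-forward, water-filling, fractional programming.

## I. INTRODUCTION

A relay raises both the rate and the power consumption of a wireless link. Energy efficiency (EE) weighs one effect against the other, so EE-based precoder design optimizes a ratio of matrix functions. In a multiple-input multiple-output (MIMO) amplify-and-forward (AF) system, the source precoder must also respect two power budgets, because the relay amplifies whatever the source sends.

Without a direct link, rate-optimal relay precoders were found in [1], [2], and the EE-optimal transmit directions in [3]. Tang and Hua [1] also bounded the optimal rate from both sides when the direct link is present. EE ratios are usually handled by Dinkelbach's method [4], as surveyed in [5]. The resulting covariance problem is then solved through Hadamard's inequality [6] or, under several trace constraints, through the matrix Karush–Kuhn–Tucker (KKT) conditions [7], [8]. Héliot and Tafazolli [9] considered EE with both links. Their main result has a source part (Corollary 1 and Proposition 4 of [9]), which asserts strict pseudo-convexity, uniqueness and a closed form. It also has a relay part (Propositions 5–9 of [9]), which places the optimum between two tractable bounds.

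In this paper, we first put a price on each transmit power and check a candidate solution with the inequality $\ln t\le t-1$. We then obtain the right prices by maximizing a continuous function of at most two real variables. Assuming, like [9], a positive definite effective channel matrix, and for positive budgets, this proves the pseudo-convexity of the source problem, the uniqueness of its solution and the published precoder formula in every regime. It also yields the published relay upper bound and low-complexity precoder. We cannot prove the single-constraint Lagrangian claim, the constrained value formula or the relay lower bound of [9] as printed, because they are false. We prove corrected versions instead.

Section II sets out the model, and Section III presents the source and relay results. Section IV gives the counterexamples and compares the proof with earlier ones. Section V concludes, and the two longer proofs are in the Appendix.

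*Notation:* The symbols $|\cdot|$, $\operatorname{tr}$ and $\cdot^\dagger$ stand for determinant, trace and conjugate transpose, and $\succeq$ for the semidefinite order. Vector inequalities hold entrywise. We write $[t]_+=\max\{t,0\}$. On Hermitian matrices, $[\mathbf A]_+=\frac12(\mathbf A+(\mathbf A^2)^{1/2})$ applies this operation to the eigenvalues and is continuous in $\mathbf A$. A function $f$ with derivative $Df$ is *strictly pseudo-convex* if $x'\ne x$ and $Df(x)[x'-x]\ge0$ imply $f(x')>f(x)$.

## II. EE FRAMEWORK FOR COOPERATIVE MIMO-AF

### A. System Model

We use the two-phase model of [9]. The source node (SN) has precoder $\mathbf R$ and the relay node (RN) has precoder $\mathbf G$. The source–destination, source–relay and relay–destination channels are $\mathbf H_0,\mathbf H_1,\mathbf H_2$, with positive noise variances $\sigma_0^2,\sigma_1^2,\sigma_2^2$. For a bandwidth $W$, put $\omega=W/\ln2$, $\rho=\sigma_1^2/\sigma_2^2$ and $\mathbf Z=\rho\,\mathbf G^\dagger\mathbf H_2^\dagger\mathbf H_2\mathbf G$. The rate is

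$$R_\Sigma=\omega\ln\left|\mathbf I+\mathbf R^\dagger\dot{\mathbf\Psi}\mathbf R\right|=R_0+\omega\ln\frac{|\mathbf I+\mathbf Z\mathbf\Upsilon|}{|\mathbf I+\mathbf Z|},\tag{1}$$

where

$$\begin{aligned}
\dot{\mathbf\Psi}&=\sigma_0^{-2}\mathbf H_0^\dagger\mathbf H_0+\sigma_1^{-2}\mathbf H_1^\dagger(\mathbf I+\mathbf Z)^{-1}\mathbf Z\mathbf H_1,\\
R_0&=\omega\ln\left|\mathbf I+\sigma_0^{-2}\mathbf R^\dagger\mathbf H_0^\dagger\mathbf H_0\mathbf R\right|,\\
\mathbf\Upsilon&=\mathbf I+\sigma_1^{-2}\mathbf H_1\mathbf R\left(\mathbf I+\sigma_0^{-2}\mathbf R^\dagger\mathbf H_0^\dagger\mathbf H_0\mathbf R\right)^{-1}\mathbf R^\dagger\mathbf H_1^\dagger .
\end{aligned}$$

The second form in (1) follows from the first by splitting off $R_0$ and using $|\mathbf I+\mathbf{AB}|=|\mathbf I+\mathbf{BA}|$.

### B. Power Consumption and Energy per Bit

The transmit powers are

$$P_{\rm SN}=\operatorname{tr}\{\mathbf R\mathbf R^\dagger\},\qquad P_{\rm RN}=\operatorname{tr}\{\mathbf G(\sigma_1^2\mathbf I+\mathbf H_1\mathbf R\mathbf R^\dagger\mathbf H_1^\dagger)\mathbf G^\dagger\}.\tag{2}$$

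Given a circuit power $P_c>0$ and amplifier factors $\Delta_{\rm SN},\Delta_{\rm RN}>0$, the problem is

$$\min\ E_b=\frac{P_c+\Delta_{\rm SN}P_{\rm SN}+\Delta_{\rm RN}P_{\rm RN}}{R_\Sigma}\quad\text{s.t.}\quad P_{\rm SN}\le P_{\rm SN}^{\max},\quad P_{\rm RN}\le P_{\rm RN}^{\max},\tag{3}$$

with $E_b=\infty$ at zero rate. Only $\mathbf R\mathbf R^\dagger$ matters, so we take $\mathbf R\succeq\mathbf0$. The matrix $\mathbf G$ is any square matrix. (Although [9] writes $\mathbf G\succeq\mathbf0$, the relay precoders constructed there are not Hermitian in general.)

## III. EE-OPTIMAL PRECODING AT THE SOURCE AND RELAY

The problems to be solved all have the form

$$\min_{x\in\mathcal X}\ E_b(x)=\frac{P_\Sigma(x)}{R_\Sigma(x)}\quad\text{s.t.}\quad\mathbf P(x)\le\mathbf p,\qquad P_\Sigma=c+\boldsymbol\Delta\cdot\mathbf P.\tag{4}$$

Here $\mathcal X$ is a closed convex cone of vectors or matrices, $c>0$, and $\boldsymbol\Delta,\mathbf p\in(0,\infty)^m$. The functions $R_\Sigma$ and $\mathbf P=(P_1,\dots,P_m)$ are continuous and nonnegative, with $\mathbf P(0)=\mathbf0$. The feasible set is compact and contains a point of positive rate. Since $R_\Sigma/P_\Sigma$ is continuous, (4) attains its minimum $E_b^\star\in(0,\infty)$.

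**Proposition 1:** Suppose that, for each $\boldsymbol\theta\in(0,\infty)^m$, the function $\boldsymbol\theta\cdot\mathbf P-R_\Sigma$ has a unique minimizer $x(\boldsymbol\theta)$ on $\mathcal X$, and that $x(\boldsymbol\theta)$ is continuous in $\boldsymbol\theta$. Call a pair $(e,\mathbf w)$ with $e>0$ and $\mathbf w\ge\boldsymbol\Delta$ *consistent* if $x=x(\mathbf w/e)$ satisfies

$$\mathbf P(x)\le\mathbf p,\qquad(\mathbf w-\boldsymbol\Delta)\cdot(\mathbf P(x)-\mathbf p)=0,\qquad E_b(x)=e.\tag{5}$$

Then a consistent pair exists. For every such pair, $e=E_b^\star$, the point $x^\star=x(\mathbf w/e)$ is the only solution of (4), and

$$N_{\mathbf w}(x):=P_\Sigma(x)+(\mathbf w-\boldsymbol\Delta)\cdot(\mathbf P(x)-\mathbf p)\ \ge\ E_b^\star R_\Sigma(x)\tag{6}$$

on all of $\mathcal X$, with equality only at $x^\star$. The proof is in Appendix A.

The next fact is standard [10], and we include its one-line proof.

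**Proposition 2:** Let $N$ be affine, and let $q$ be differentiable and strictly concave. Then $f=N/q$ is strictly pseudo-convex on any convex set where $N$ and $q$ are positive.

*Proof:* As $q$ lies strictly below its tangents, for $x'\ne x$ we have

$$q(x')\,(f(x')-f(x))=N(x')-N(x)-f(x)\,(q(x')-q(x))>q(x)\,Df(x)[x'-x].\qquad∎$$

**Corollary 1:** In Proposition 1, suppose also that $\mathbf P$ is linear and that $R_\Sigma$ is differentiable and strictly concave. Fix a consistent pair. On the set where $R_\Sigma>0$, both $E_b$ and the Lagrangian $\mathcal L=N_{\mathbf w}/R_\Sigma$ are strictly pseudo-convex, and $\mathcal L$ takes its minimum $E_b^\star$ only at $x^\star$. If $\mathbf P(x^\star)=\mathbf p$, the function

$$\frac{c+\boldsymbol\Delta\cdot\mathbf p}{R_\Sigma(x)}+\frac{\mathbf w}{R_\Sigma(x^\star)}\cdot(\mathbf P(x)-\mathbf p)\tag{7}$$

is convex and also takes its minimum $E_b^\star$ only at $x^\star$.

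*Proof:* The first claims follow from (6) and Proposition 2. The reciprocal of a positive concave function is convex, so (7) is convex. With $t=R_\Sigma(x)/R_\Sigma(x^\star)$, it equals $E_b^\star(1/t-1)+N_{\mathbf w}(x)/R_\Sigma(x^\star)$. By (6), this is at least $E_b^\star(1/t-1+t)\ge E_b^\star$, with equality throughout exactly at $x^\star$. ∎

### A. EE-Optimal Source Precoder

Fix $\mathbf G$ with $\dot{\mathbf\Psi}\succ\mathbf0$. Following [9], define

$$\mathbf Y=\dot{\mathbf\Psi}^{\frac12}\mathbf R\mathbf R^\dagger\dot{\mathbf\Psi}^{\frac12},\qquad\mathbf\Psi(\alpha,\beta)=\dot{\mathbf\Psi}^{-\frac12}\left(\alpha\mathbf I+\beta\mathbf H_1^\dagger\mathbf G^\dagger\mathbf G\mathbf H_1\right)\dot{\mathbf\Psi}^{-\frac12}.$$

The map $\mathbf R\mapsto\mathbf Y$ is a bijection of the semidefinite cone. It turns (3) into (4), with

$$\begin{gathered}
R_\Sigma=\omega\ln|\mathbf I+\mathbf Y|,\qquad P_1=\operatorname{tr}\{\mathbf Y\mathbf\Psi(1,0)\},\qquad P_2=\operatorname{tr}\{\mathbf Y\mathbf\Psi(0,1)\},\\
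c=P_c+\Delta_{\rm RN}\sigma_1^2\operatorname{tr}\{\mathbf G\mathbf G^\dagger\},\qquad\boldsymbol\Delta=(\Delta_{\rm SN},\Delta_{\rm RN}),\\
p_1=P_{\rm SN}^{\max},\qquad p_2=P_{\rm RN}^{\max}-\sigma_1^2\operatorname{tr}\{\mathbf G\mathbf G^\dagger\}.
\end{gathered}$$

**Proposition 3 (source precoding theorem):** Let $\dot{\mathbf\Psi}\succ\mathbf0$ and $p_1,p_2>0$. Then $E_b$ is strictly pseudo-convex on $\{\mathbf Y\succeq\mathbf0:\mathbf Y\ne\mathbf0\}$. The optimal source precoder is unique and is given by

$$\mathbf R^\star=\left(\dot{\mathbf\Psi}^{-\frac12}\mathbf Y^\star\dot{\mathbf\Psi}^{-\frac12}\right)^{\frac12},\qquad\mathbf Y^\star=\left[\omega E_b^\star\,\mathbf\Psi(\alpha,\beta)^{-1}-\mathbf I\right]_+,\tag{8}$$

for some $\alpha\ge\Delta_{\rm SN}$ and $\beta\ge\Delta_{\rm RN}$. Here $\alpha=\Delta_{\rm SN}$ if the SN constraint is slack, and $\beta=\Delta_{\rm RN}$ if the RN constraint is slack. All the conclusions of Proposition 1 and Corollary 1 hold with $\mathbf w=(\alpha,\beta)$.

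*Proof:* For Hermitian $\mathbf Y,\mathbf Y_0\succ-\mathbf I$, sum $\ln t\le t-1$ over the eigenvalues of $(\mathbf I+\mathbf Y_0)^{-1/2}(\mathbf I+\mathbf Y)(\mathbf I+\mathbf Y_0)^{-1/2}$. This gives

$$\ln|\mathbf I+\mathbf Y|-\ln|\mathbf I+\mathbf Y_0|\le\operatorname{tr}\{(\mathbf I+\mathbf Y_0)^{-1}(\mathbf Y-\mathbf Y_0)\},\tag{9}$$

with equality only if $\mathbf Y=\mathbf Y_0$. In particular, $R_\Sigma$ is strictly concave.

Given positive $\theta_1,\theta_2$, put $\mathbf M=\mathbf\Psi(\theta_1,\theta_2)/\omega\succ\mathbf0$ and $\mathbf Y_0=[\mathbf M^{-1}-\mathbf I]_+$. Checking each eigenvalue of $\mathbf M$ shows that

$$(\mathbf I+\mathbf Y_0)^{-1}=\mathbf M-[\mathbf M-\mathbf I]_+,\qquad[\mathbf M-\mathbf I]_+\mathbf Y_0=\mathbf0.$$

For $\mathbf Y\succeq\mathbf0$, the right side of (9) is therefore at most $\operatorname{tr}\{\mathbf M(\mathbf Y-\mathbf Y_0)\}$. Hence $\mathbf Y_0$, which is continuous in $\boldsymbol\theta$, is the unique minimizer of

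$$\boldsymbol\theta\cdot\mathbf P-R_\Sigma=\omega\left(\operatorname{tr}\{\mathbf M\mathbf Y\}-\ln|\mathbf I+\mathbf Y|\right).$$

The feasible set is compact because $\mathbf\Psi(1,0)\succ\mathbf0$, and it contains a small positive multiple of $\mathbf I$. Proposition 1 and Corollary 1 now apply. ∎

If $\psi_i$ are the eigenvalues of $\mathbf\Psi(\alpha,\beta)$, then $\mathbf Y^\star$ has the same eigenvectors and has eigenvalues $y_i^\star=[\omega E_b^\star/\psi_i-1]_+$. Thus (8) is exactly [9, (18)–(19)]. The four regimes of [9] are the four ways of meeting the middle condition in (5), and *any* consistent pair gives the optimum. Equality in (6) reads

$$E_b^\star=\frac{c-(\alpha-\Delta_{\rm SN})p_1-(\beta-\Delta_{\rm RN})p_2+\sum_iy_i^\star\psi_i}{W\sum_i\log_2(1+y_i^\star)}.\tag{10}$$

This corrects [9, (20)], where the two subtracted terms are missing.

When neither constraint is active, the Lagrangian of [9] is $\mathcal L=E_b$. When both are active, it is (7). When exactly one is active, it need not be pseudo-convex (Section IV-A), and $\mathcal L$ replaces it.

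### B. Bounds for the Relay Precoder

Fix a feasible $\mathbf R$, let $P_{\rm RN}^{\max}>0$, and put

$$c=P_c+\Delta_{\rm SN}P_{\rm SN},\qquad\ddot{\mathbf\Upsilon}=\rho^{-1}\Delta_{\rm RN}(\sigma_1^2\mathbf I+\mathbf H_1\mathbf R\mathbf R^\dagger\mathbf H_1^\dagger),$$

so that $\Delta_{\rm RN}P_{\rm RN}=\rho\operatorname{tr}\{\mathbf G\ddot{\mathbf\Upsilon}\mathbf G^\dagger\}$. Let $(\lambda_i,\mathbf a_i)$ and $(\upsilon_i,\mathbf b_i)$ be orthonormal eigenpairs of $\mathbf H_2^\dagger\mathbf H_2$ and $\mathbf\Upsilon$, each with the eigenvalues in decreasing order. Let $d$ be the number of indices with $\lambda_i>0$ and $\upsilon_i>1$. If $d=0$, the relay adds no rate and can be switched off, so assume $d\ge1$. From now on $E_b^\star$ is the optimum of (3) over $\mathbf G$, which is attained because $\ddot{\mathbf\Upsilon}\succ\mathbf0$.

*1) Lower and Upper Bounds:* Let $\kappa>0$ be the largest number with $\ddot{\mathbf\Upsilon}\succeq\kappa\mathbf\Upsilon$, and set

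$$u_i^-=\frac{\kappa\upsilon_i}{\lambda_i},\qquad u_i^+=\frac{\mathbf b_i^\dagger\ddot{\mathbf\Upsilon}\mathbf b_i}{\lambda_i},\qquad i\le d.\tag{11}$$

The coefficients $u_i^+$ are those of [9], whereas the $u_i^-$ replace the ones given there. For $\mathbf z\in[0,\infty)^d$, define

$$R_\Sigma(\mathbf z)=R_0+\omega\sum_{i\le d}\ln\frac{1+\upsilon_iz_i}{1+z_i},\qquad P^\pm(\mathbf z)=\frac1{\Delta_{\rm RN}}\sum_{i\le d}u_i^\pm z_i,$$

and consider the two problems

$$E_b^\pm=\min_{\mathbf z\ge\mathbf0}\ \frac{c+\Delta_{\rm RN}P^\pm(\mathbf z)}{R_\Sigma(\mathbf z)}\quad\text{s.t.}\quad P^\pm(\mathbf z)\le P_{\rm RN}^{\max}.\tag{12}$$

**Proposition 4:** For every $\mathbf z\ge\mathbf0$, the precoder

$$\mathbf G(\mathbf z)=\sum_{i\le d}\sqrt{\frac{z_i}{\rho\lambda_i}}\ \mathbf a_i\mathbf b_i^\dagger\tag{13}$$

has rate $R_\Sigma(\mathbf z)$ and relay power $P^+(\mathbf z)$. For every $\mathbf G$, some $\mathbf z\ge\mathbf0$ satisfies $R_\Sigma(\mathbf z)\ge R_\Sigma(\mathbf G)$ and $P^-(\mathbf z)\le P_{\rm RN}(\mathbf G)$. Consequently,

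$$E_b^-\le E_b^\star\le E_b^+.\tag{14}$$

The proof is in Appendix B.

The same comparisons bound the constrained relay Lagrangian of [9],

$$\frac{c+\Delta_{\rm RN}P_{\rm RN}^{\max}}{R_\Sigma}+\mu\,(P_{\rm RN}-P_{\rm RN}^{\max}),\qquad\mu\ge0,$$

because it is nondecreasing in the power and decreasing in the rate.

*2) Closed Forms:*

**Proposition 5:** Each problem in (12) has an objective that is strictly pseudo-convex where the rate is positive. Its unique solution is

$$z_i^\pm=\frac12\left[-\left(1+\frac1{\upsilon_i}\right)+\sqrt{\left(1-\frac1{\upsilon_i}\right)^2+\frac{4\omega\gamma(\upsilon_i-1)}{\upsilon_iu_i^\pm}}\,\right]_+.\tag{15}$$

Here $\gamma=E_b^\pm$ if the constraint is slack. Otherwise $\gamma\in(0,E_b^\pm]$ is such that $P^\pm(\mathbf z^\pm)=P_{\rm RN}^{\max}$. Corollary 1 holds for both problems.

*Proof:* The $i$th term of $R_\Sigma(\mathbf z)$ has derivative $\omega(\upsilon_i-1)/((1+z_i)(1+\upsilon_iz_i))$, which decreases strictly to zero. Hence $R_\Sigma$ is strictly concave and $\theta P^\pm-R_\Sigma$ has a unique minimizer. With $\gamma=\Delta_{\rm RN}/\theta$, its $i$th entry is the point where this derivative equals $u_i^\pm/\gamma$, or zero if there is no such point in $[0,\infty)$. Solving the quadratic gives (15), which is continuous in $\theta$. Apply Proposition 1 and Corollary 1 with $m=1$. ∎

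The matrix $\mathbf G^+=\mathbf G(\mathbf z^+)$ is the low-complexity precoder [9, (38)]. It is optimal among the precoders $\sum_ig_i\mathbf a_i\mathbf b_i^\dagger$ with $g_i\ge0$, since modes with $i>d$ consume power and add no rate. If $\mathbf H_0=\mathbf0$, then $\ddot{\mathbf\Upsilon}$ is a multiple of $\mathbf\Upsilon$. The two bounds then coincide and $\mathbf G^+$ is globally optimal, in agreement with the structure found in [1]–[3].

*3) Exact Optimum:* The search rule of [9, Proposition 8], with its inner problem solved globally, is Dinkelbach's criterion [4].

**Corollary 2:** For $e>0$, let $\mathbf G_e$ be any global minimizer of $P_\Sigma-eR_\Sigma$ over the feasible relay precoders. The only root of $E_b(\mathbf G_e)=e$ is $e=E_b^\star\in[E_b^-,E_b^+]$.

*Proof:* The minimum of $P_\Sigma-eR_\Sigma$ is positive, zero or negative according as $e<E_b^\star$, $e=E_b^\star$ or $e>E_b^\star$. The interval comes from (14). ∎

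We do not claim that a gradient search finds $\mathbf G_e$.

### C. Joint Source and Relay Optimization

Start from a feasible pair of positive rate, and minimize exactly over $\mathbf R$ and $\mathbf G$ in turn. The current precoder is always a candidate, so the values of $E_b$ are nonincreasing and converge. As in [3], [9], the limit is not guaranteed to be the joint minimum.

## IV. NUMERICAL EXAMPLES AND DISCUSSIONS

### A. Why the Corrections Are Needed

Both examples have two antennas per node, unit noise variances and $\Delta_{\rm SN}=\Delta_{\rm RN}=1$.

*1) Single-Constraint Lagrangian and Optimal Value:* Take $\omega=1$, $P_c=8$, $P_{\rm SN}^{\max}=10$, $P_{\rm RN}^{\max}=300$, $\mathbf G=\mathbf I$ and

$$\mathbf H_0=\operatorname{diag}(1/10,\,1/\sqrt2),\qquad\mathbf H_1=\operatorname{diag}(0,\sqrt{210}),\qquad\mathbf H_2=\mathbf I/\sqrt{419}.$$

Then $c=10$, $\dot{\mathbf\Psi}=\operatorname{diag}(1/100,1)$ and $\mathbf\Psi(\alpha,\beta)=\operatorname{diag}(100\alpha,\alpha+210\beta)$. The values $e=20/\ln1.1\approx209.84$, $\alpha=e/110$ and $\beta=1$ are consistent. They give $\mathbf Y^\star=\operatorname{diag}(0.1,0)$, with only the SN constraint active.

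On diagonal matrices, the Lagrangian in the second line of [9, (17)], at its optimal multiplier $\alpha/\ln1.1$, is

$$\ell(y_1,y_2)=\frac{20+210y_2}{\ln(1+y_1)+\ln(1+y_2)}+\frac{\alpha}{\ln1.1}\,(100y_1+y_2-10).$$

Its partial derivatives at $(0.1,0)$ are $0$ and $(210+\alpha-e)/\ln1.1>0$. Yet $\ell(0,1)\approx151.7$ is smaller than $\ell(0.1,0)=e$. So $\ell$ is not pseudo-convex, and $\mathbf Y^\star$ does not minimize it.

The faulty step is [9, Proposition 2], which asserts that adding a linear function preserves strict pseudo-convexity. In the same example, [9, (20)] returns $(10+10\alpha)/\ln1.1\approx305.1$, while (10) returns $e$.

*2) Relay Lower Bound:* In [9], the $i$th lower-bound coefficient is the $i$th smallest eigenvalue of $\ddot{\mathbf\Upsilon}$ divided by $\lambda_i$. Take $W=1$, $P_c=223$, both budgets at least $2$, $\mathbf R=\mathbf I$ and

$$\mathbf H_0=\operatorname{diag}(1,\sqrt{127}),\qquad\mathbf H_1=\operatorname{diag}(\sqrt2,\sqrt{128}),\qquad\mathbf H_2=\operatorname{diag}(\sqrt3,\sqrt{129}).$$

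Then $c=225$, $R_0=8$, $\mathbf\Upsilon=2\mathbf I$ and $\ddot{\mathbf\Upsilon}=\operatorname{diag}(3,129)$, so those coefficients are $1/43$ and $43$. Since $\log_2\frac{1+2z}{1+z}\le\min\{1,1.5z\}$, the claimed lower bound is at least

$$\inf_{z_2\ge0}\frac{225+43z_2}{9+1.5z_2}=25.$$

However, $\mathbf G=\mathbf H_2^{-1}$ has $P_{\rm RN}=2$ and $E_b=227/(8+\log_2\frac94)<24.76$. Hence Proposition 5 and Corollary 3 of [9] fail as stated.

### B. Comparison with Earlier Proofs

The source proof in [9] uses four Lagrangians, three convexity rules and a stationarity calculation for each regime. It imposes semidefiniteness by clipping eigenvalues at the end, without proving that the clipped matrix is optimal.

The shortest valid alternative that we know combines [4], [5] with the argument of [8]. It invokes strong duality under Slater's condition, introduces a matrix multiplier for $\mathbf Y\succeq\mathbf0$, and solves the matrix KKT system. Here these steps are replaced by (9), two identities for $\mathbf M$ and Appendix A. No separation theorem or matrix multiplier is needed, and nothing has to be shown about the eigenvectors of an unknown optimum. Inequality (9) also supplies the uniqueness and the strict concavity, and Proposition 1 is reused for both relay bounds.

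The individual ingredients are classical, and the simplification lies in how they are combined. Inequality (9) is the usual tangent bound for the log-determinant. Proposition 1 combines Dinkelbach's subtraction [4], Everett's pricing argument [11] and an elementary form of the envelope argument [12]. The relay lower bound is a relaxation in the spirit of [1], and its change of variable follows [3]. The two matrix inequalities that it needs, trace rearrangement [13] and Fiedler's determinant bound [14], are both proved in Appendix B.

## V. CONCLUSION

For a fixed relay precoder, a positive definite effective channel matrix and positive budgets, the EE-optimal source precoder of [9] follows from $\ln t\le t-1$ and a maximization over two prices. For a fixed source precoder, the same pricing argument solves the upper-bound problem of [9] and a corrected lower-bound problem. The present argument does not give a closed form for the exact relay optimum with a direct link, nor does it settle joint global optimality.

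## APPENDIX

### A. Proof of Proposition 1

*Proof:* The function $F_{\mathbf w}=N_{\mathbf w}-eR_\Sigma$ differs from $\mathbf w\cdot\mathbf P-eR_\Sigma$ by a constant, so its unique minimizer is $x_{\mathbf w}=x(\mathbf w/e)$. For a consistent pair, $F_{\mathbf w}(x_{\mathbf w})=0$, and hence $N_{\mathbf w}>eR_\Sigma$ at every other point. Since $P_\Sigma\ge N_{\mathbf w}$ on the feasible set, this proves every claim except existence.

For existence, take $e=E_b^\star$. The function $\mathbf w\mapsto F_{\mathbf w}(x_{\mathbf w})$ is continuous and satisfies

$$F_{\mathbf w}(x_{\mathbf w})\le F_{\mathbf w}(0)\le c-(\mathbf w-\boldsymbol\Delta)\cdot\mathbf p.$$

As $\mathbf p$ is positive, this function attains a maximum over $\mathbf w\ge\boldsymbol\Delta$. Let $\mathbf w$ be a maximizer. For every $\mathbf w'\ge\boldsymbol\Delta$,

$$F_{\mathbf w'}(x_{\mathbf w'})\le F_{\mathbf w}(x_{\mathbf w})\le F_{\mathbf w}(x_{\mathbf w'}),\qquad\text{so}\qquad(\mathbf w'-\mathbf w)\cdot(\mathbf P(x_{\mathbf w'})-\mathbf p)\le0.$$

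Let $\mathbf w'$ tend to $\mathbf w$ along coordinate $k$. Approaching from above gives $P_k(x_{\mathbf w})\le p_k$. If $w_k>\Delta_k$, approaching from below gives the reverse inequality. The first two conditions in (5) follow. For any solution $x^\star$ of (4), we then have

$$0\le P_\Sigma(x_{\mathbf w})-eR_\Sigma(x_{\mathbf w})=F_{\mathbf w}(x_{\mathbf w})\le F_{\mathbf w}(x^\star)\le0,$$

which gives the third. ∎

### B. Proof of Proposition 4

*Proof:* For the precoder (13), we have $\mathbf Z=\sum_iz_i\mathbf b_i\mathbf b_i^\dagger$ and $\rho\operatorname{tr}\{\mathbf G\ddot{\mathbf\Upsilon}\mathbf G^\dagger\}=\sum_iu_i^+z_i$. This proves the first claim. The second takes three steps.

*1) Trace Inequality:* Let $\mathbf A,\mathbf B\succeq\mathbf0$ be $n\times n$, with eigenvalues $\xi_1\ge\dots\ge\xi_n$ and $\eta_1\le\dots\le\eta_n$. Then

$$\operatorname{tr}\{\mathbf{AB}\}\ge\sum_i\xi_i\eta_i.\tag{16}$$

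Indeed, orthogonal projectors $\mathbf\Pi,\mathbf\Pi'$ of ranks $i,j$ satisfy $\operatorname{tr}\{\mathbf\Pi\mathbf\Pi'\}\ge[i+j-n]_+$, because both $\operatorname{tr}\{\mathbf\Pi\mathbf\Pi'\}$ and $\operatorname{tr}\{(\mathbf I-\mathbf\Pi)(\mathbf I-\mathbf\Pi')\}$ are nonnegative. Write $\mathbf A=\sum_i(\xi_i-\xi_{i+1})\mathbf\Pi_i$, where $\xi_{n+1}=0$ and $\mathbf\Pi_i$ projects onto the eigenvectors of the $i$ largest eigenvalues. Decompose $\mathbf B$ in the same way. Expanding $\operatorname{tr}\{\mathbf{AB}\}$ gives a lower bound that depends only on the two spectra. Every projector inequality is an equality for $\mathbf A=\operatorname{diag}(\xi_i)$ and $\mathbf B=\operatorname{diag}(\eta_i)$, so this bound is $\sum_i\xi_i\eta_i$.

*2) Rate:* Given $\mathbf G$ of size $n\times n$, let $s_1\ge\dots\ge s_n$ be the eigenvalues of $\mathbf S=\mathbf\Upsilon^{1/2}\mathbf Z\mathbf\Upsilon^{1/2}$, and put $z_i=s_i/\upsilon_i$. Let $t_1\le\dots\le t_n$ be the eigenvalues of $\mathbf T=(\mathbf\Upsilon+\mathbf S)^{-1}$. By (16) and $t\ge1+\ln t$,

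$$n=\operatorname{tr}\{\mathbf\Upsilon\mathbf T\}+\operatorname{tr}\{\mathbf S\mathbf T\}\ge\sum_it_i(\upsilon_i+s_i)\ge n+\ln\frac{\prod_i(\upsilon_i+s_i)}{|\mathbf\Upsilon+\mathbf S|}.$$

It follows that

$$|\mathbf I+\mathbf Z|=\frac{|\mathbf\Upsilon+\mathbf S|}{|\mathbf\Upsilon|}\ge\prod_i(1+z_i),\qquad\text{while}\qquad|\mathbf I+\mathbf Z\mathbf\Upsilon|=\prod_i(1+\upsilon_iz_i).$$

For $i>d$, either $\upsilon_i=1$, or $i$ exceeds $r=\operatorname{rank}\mathbf H_2$ and $s_i=0$. These factors cancel in the quotient, so (1) gives $R_\Sigma(\mathbf G)\le R_\Sigma(\mathbf z)$ for $\mathbf z=(z_1,\dots,z_d)$.

*3) Power:* Put $\mathbf V=[\mathbf a_1,\dots,\mathbf a_r]$, $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $\mathbf X=\sqrt\rho\,\mathbf\Lambda^{1/2}\mathbf V^\dagger\mathbf G\mathbf\Upsilon^{1/2}$. Then $\mathbf X^\dagger\mathbf X=\mathbf S$, so $\mathbf X\mathbf X^\dagger$ has eigenvalues $s_1,\dots,s_r$. Using $\ddot{\mathbf\Upsilon}\succeq\kappa\mathbf\Upsilon$, then $\mathbf V\mathbf V^\dagger\preceq\mathbf I$, and then (16), we obtain

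$$\Delta_{\rm RN}P_{\rm RN}(\mathbf G)\ge\kappa\rho\operatorname{tr}\{\mathbf G\mathbf\Upsilon\mathbf G^\dagger\}\ge\kappa\operatorname{tr}\{\mathbf X\mathbf X^\dagger\mathbf\Lambda^{-1}\}\ge\kappa\sum_{i\le r}\frac{s_i}{\lambda_i}\ge\sum_{i\le d}u_i^-z_i.$$

This proves the second claim. Both comparisons preserve feasibility, so (14) follows. ∎
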